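\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\Ad}{Ad}
\def\id{{\rm id}}
\def\A{{\mathcal A}}\def\B{{\mathcal B}}\def\C{{\mathcal C}}\def\F{{\mathcal F}}
\def\H{{\mathcal H}}\def\K{{\mathcal K}}\def\M{{\mathcal M}}\def\N{{\mathcal N}}
\def\P{{\mathcal P}}\def\Q{{\mathcal Q}}\def\X{{\mathcal X}}
\def\a{\alpha}\def\e{\varepsilon}\def\f{\varphi}\def\o{\omega}

\title{On erased information and the full Landauer bound\\ for infinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longo expressed the incremental free energy of a finite index quantum channel through the Jones index, and derived half of Landauer's bound. We prove an exact information balance behind this formula. It holds for faithful normal channels between von Neumann algebras with separable preduals, with no condition on the index or the centers. In every faithful normal input state, the information erased by the channel equals the least relative entropy with respect to a conditional expectation associated with its Connes bimodule, and is infinite if no such expectation exists. This gives a formula and a sharp lower bound for a free energy that coincides with Longo's for finite index channels between factors. For channels of finite index greater than one whose output algebra is a factor, we then show that the supremum over input states of the entropy term in the free energy obeys the full Landauer bound $kT\log 2$. Between factors this implies the half bound. If the output algebra is not a factor, both the full bound and the half bound in its original form can fail.
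\end{abstract}

\section{Introduction}

A normal, unital, completely positive map $\a:\N\to\M$ between von Neumann algebras carries an input state $\f$ of $\M$ to the output state $\f\a$ of $\N$. When $\a$ has finite index and the centers are finite dimensional, Longo \cite{L} attached to it an entropy $S_{\a,\f}$, a mean energy $E_{\a,\f}$ and an incremental free energy
\[
F_{\a,\f}=E_{\a,\f}-\beta^{-1}S_{\a,\f},\qquad \beta^{-1}=kT .
\]
For factors his main result \cite[Theorem 3.2, Corollary 3.4]{L} reads
\begin{equation}\label{half}
-F_{\a,\f}=kT\log d\ \geq\ \tfrac12 kT\log2\qquad\text{if } d=\Ind(\a)^{1/2}>1 .
\end{equation}
This leaves three questions. Which loss of information does the free energy pay for? What remains true at infinite index? Where is the other half of Landauer's bound? We address them in this order.

\subsection{Erased information}
Let the input be correlated with a finite reference system $\F$ on which the channel does not act. The information \emph{erased} by $\a$ in the state $\f$ is the largest possible decrease of mutual information,
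\begin{equation}\label{Ldef}
L=L_{\a,\f}=\sup_{\F,\,\theta}\ \big(I_\theta(\M:\F)-I_{\theta(\a\otimes\id)}(\N:\F)\big).
\end{equation}
Here $\F$ runs over the full matrix algebras and $\theta$ over the normal states of $\M\otimes\F$ extending $\f$. No index, expectation or Hamiltonian enters this definition. We write $L'=L_{\a',\f\a}$ for the same quantity for the transpose channel $\a'$, which takes $\f\a$ back to $\f$.

\subsection{Landauer's principle and bound}
Channels and input states are taken faithful, and preduals separable. Our results are the following.

\medskip\noindent
\emph{The balance.} Let $\ell$ and $r$ be the actions of $\N$ and $\M$ on the bimodule of $\a$, and $\o$ the vector state given by $\f$. For arbitrary centers and index,
\[
L_{\a,\f}=\min_{\e'}S\big(\o|_{\ell(\N)'}\,\big|\,\o\e'\big),
\]
where $\e'$ runs over the faithful normal conditional expectations $\ell(\N)'\to r(\M)$, and $\min\emptyset=\infty$ (Theorem \ref{main}). For a finite index channel between factors, this refines \eqref{half} to
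\begin{equation}\label{factorbalance}
\beta E_{\a,\f}=\tfrac12(L'-L),\qquad S_{\a,\f}=L'+\Sigma,\qquad -\beta F_{\a,\f}=\tfrac12(L+L')+\Sigma,
\end{equation}
where $\Sigma\geq0$ is a relative entropy on the algebra of intertwiners of the bimodule.

\medskip\noindent
\emph{The free energy bound.} We extend the free energy from finite index channels between factors to all channels, and prove in every input state that
\[
-F_{\a,\f}\ \geq\ \tfrac12kT(L+L')\ \geq\ \tfrac12(1-w)\,kT\log2 .
\]
Here $w$ is the supremum of the probabilities of the invertible parts of the bimodule. The bound is attained for every value of $w$ (Corollary \ref{bound}). For non-factors our extension differs from the definition in \cite{L}. Some change is needed, because \cite[Corollary 3.4]{L} can fail when $\N$ is not a factor (Section \ref{example}).

\medskip\noindent
\emph{The full bound.} If $\N$ is a factor and $1<\Ind(\a)<\infty$, then
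\[
\sup_\f\ \beta^{-1}S_{\a,\f}\ \geq\ kT\log 2
\]
(Theorem \ref{full}). If $\M$ is also a factor, the left side is at most $-2F_{\a,\f}$, so this strengthens \eqref{half}. We compute the supremum when $\M$ is a factor not of type $I$. If moreover the bimodule is irreducible, then $\sup_\f E_{\a,\f}=kT\log d$: the missing half of Landauer's bound is the mean energy.

\subsection{Earlier work}
Landauer's principle \cite{La} was put in the form of an equality by Reeb and Wolf \cite{RW}, and infinite reservoirs are treated in \cite{JP}. For matrix algebras, $L$ is the mutual information between a purifying reference and the environment, and \eqref{factorbalance} amounts to familiar identities for the entropy exchange \cite{SN}. These involve differences of von Neumann entropies, which are not available in types $II$ and $III$.

Pimsner and Popa \cite{PP} computed the Connes--St{\o}rmer entropy of a $II_1$ subfactor in terms of local indices. Hiai \cite{H90} extended this to states invariant under a conditional expectation. Longo and Xu \cite[Proposition 3.2]{LX} used these results to relate the index of a channel to a conditional entropy optimised over a class of states. Our balance concerns each input state separately and assumes no invariance.

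For an expectation of finite scalar index, the relative entropies for the expectation and for its dual add up to the logarithm of the index. This certainty relation appears in \cite{Xu,MP,Ho}, and Bergh, Gao and Rahaman \cite{BGR} prove a general finite index form of it. We identify the two summands individually. When $\a$ is an inclusion, the supremum of $S_{\a,\f}$ is known, see \cite{GJL,LW}. For a general channel the input states fill only a corner of the relevant algebra, and the task in Theorem \ref{full} is to find optimal states in that corner.

\section{Bimodules and erased information}

All von Neumann algebras have separable preduals, and scalar products are linear in the second variable. An \emph{expectation} is a faithful normal conditional expectation. A \emph{channel} is a faithful, normal, unital, completely positive map; faithfulness can always be arranged by cutting down the domain. We write $\rho_\P$ for the restriction of a functional $\rho$ to $\P$. For modular theory and spatial derivatives we refer to \cite{C80,T}.

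\subsection{Relative and conditional entropy}
Let $S(\rho|\chi)$ be Araki's relative entropy, and put $Q_s(\rho|\chi)=\|\Delta_{\chi,\rho}^{s/2}\xi_\rho\|^2$ for $0<s<1$. For density matrices these are $\Tr\rho(\log\rho-\log\chi)$ and $\Tr\rho^{1-s}\chi^s$. We use the following facts \cite[Chapter 5]{OP}, \cite{H18}.
\begin{itemize}
\item[(E1)] $S$ and $-Q_s$ are jointly convex and lower semicontinuous. They do not increase when both arguments are composed with a normal, unital, completely positive map, so they are unchanged if this map has a right inverse of the same kind. For states, $S=\lim_{s\downarrow0}(1-Q_s)/s$.
\item[(E2)] If $\e:\Q\to\P$ is an expectation, then $S(\rho|\chi\e)=S(\rho_\P|\chi)+S(\rho|\rho\e)$.
\item[(E3)] If $\o$ is the vector state of $\zeta$, then $S(\o_\P|\chi)=-(\zeta,\log(d\chi/d\o_{\P'})\zeta)$.
\end{itemize}

Let $\F={\rm Mat}_n(\mathbb C)$, with trace $\Tr$ and normalised trace $\tr$. For a normal state $\theta$ of $\P\otimes\F$ put
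\[
H_\theta(\F|\P)=-S(\theta|\theta_\P\otimes\Tr)=S(\theta_\F)-I_\theta(\P:\F).
\]
Since $\theta\leq n\,\theta_\P\otimes\Tr$, this lies in $[-\log n,\log n]$. It is concave and upper semicontinuous in $\theta$, hence continuous on line segments.

If $\P$ acts on $\K$ and $\o$ is the state of a unit vector $\zeta\in\K\otimes\mathbb C^n$, then
\begin{equation}\label{dual}
H_\zeta(\F|\P)+H_\zeta(\F|\P')=0,
\end{equation}
see \cite[Section 3]{LvL}. Indeed, after cutting by their supports we may assume $\o_\P$ and $\o_{\P'}$ faithful. By (E3) the two terms are then the mean values in $\zeta$ of $\pm\log(d\o_\P/d\o_{\P'})\otimes1$.

\subsection{The bimodule of a channel}
Let $\a:\N\to\M$ be a channel. Its $\N-\M$ bimodule $\H$, with actions $\ell$ and $r$, comes with a right $\M$-linear isometry $v:L^2(\M)\to\H$ such that $\a=v^*\ell(\cdot)v$ and $\ell(\N)vL^2(\M)$ is total \cite[Section 2.2]{L}. Put
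\[
\A=\ell(\N),\qquad \B=r(\M),\qquad \C=\A'\cap\B' .
\]
Fix a faithful normal state $\f$ of $\M$, and let $\o$ be the vector state of $\xi=v\xi_\f$. It is faithful on $\A$ and on $\B$. It is also faithful on $\C$, because $\xi$ is cyclic for $\A\vee\B$. The transpose $\a'$ has bimodule $\bar\H$ and vector $\bar\xi$ \cite[Section 2.2]{L}, so passing to $\a'$ exchanges the roles of $\A$ and $\B$.

A \emph{column} is a finite family $b=(b_1,\dots,b_n)$ in $\B$ with $\sum b_i^*b_i=1$. We view it as an isometry $\H\to\H\otimes\mathbb C^n$. For a unit vector $\eta\in\H$ put
\[
\delta_\eta(b)=H_{b\eta}(\F|\A)+H_{b\eta}(\F|\B).
\]
By \eqref{dual} and (E1),
\begin{equation}\label{delta}
\delta_\eta(b)=H_{b\eta}(\F|\A)-H_{b\eta}(\F|\B')=H_{b\eta}(\F|\B)-H_{b\eta}(\F|\A')\geq0 .
\end{equation}

\begin{lemma}\label{columns}
$L_{\a,\f}=\sup_b\delta_\xi(b)$.
\end{lemma}
\begin{proof}
The quantity in \eqref{Ldef} equals $H(\F|\N)-H(\F|\M)$. Through $v$, we identify columns with the analogous families in the commutant $\M'$ on $L^2(\M)$. The vector $b\xi_\f$ gives an extension $\theta_b$ of $\f$, and $\theta_b(\a\otimes\id)$ is the state of $b\xi$ on $\A\otimes\F$. The map $v^*\cdot v:\B'\to\M$ has the right inverse $m\mapsto vmv^*+\f(m)(1-vv^*)$. Hence $H_{\theta_b}(\F|\M)=H_{b\xi}(\F|\B')$, and the loss in the state $\theta_b$ is $\delta_\xi(b)$.

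By the commutant Radon--Nikodym theorem, any extension of $\f$ has the form $\theta(m\otimes y)=(\xi_\f,m\gamma(y)\xi_\f)$ with $\gamma:\F\to\M'$ unital and completely positive. Factor its Choi matrix as $\gamma(e_{ij})=\sum_lb_{li}^*b_{lj}$. The column $b=(b_{lj})$ gives a state $\theta_b$ on $\M\otimes\F\otimes\F_1$, with $\F_1\simeq\F$, that extends $\theta$. By (E2),
\[
H(\F\otimes\F_1|\P)=H(\F|\P)+H(\F_1|\P\otimes\F),\qquad \P=\M,\N .
\]
By (E1) the last term is at least as large for $\N$ as for $\M$. So the loss in $\theta$ is at most the loss in $\theta_b$.
\end{proof}

Columns act on every $\B$-bimodule by $\Lambda_b(Y)=\sum_i b_i^*Yb_i$, and the maps $\Lambda_b$ form a convex semigroup. Call $Y$ \emph{central} if $xY=Yx$ for all $x\in\B$. The next lemma is a form of the averaging argument of Christensen and Sinclair \cite{CS}. Case $(ii)$ also follows from the stronger theorem of Marrakchi \cite{Ma}.

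\begin{lemma}\label{average}
Let $\X$ be one of the following:
\begin{itemize}
\item[$(i)$] a $\sigma$-weakly closed $\B$-bimodule of operators from a faithful normal $\B$-module to a normal $\B$-module, with $\X^*\X\subset\B$;
\item[$(ii)$] a von Neumann algebra with an expectation onto $\B$.
\end{itemize}
If a normal functional $g$ on $\X$ vanishes on the central elements, then $\inf_b\|g\Lambda_b\|=0$.
\end{lemma}
\begin{proof}
Suppose not. By the Hahn--Banach theorem there is a contraction $Y_0\in\X$ with $\inf_b{\rm Re}\,g(\Lambda_bY_0)>0$. So it suffices to find a central element in the $\sigma$-weak closure $\Omega$ of $\{\Lambda_bY_0\}$. This set is compact, convex and invariant.

$(i)$: The pairs $(Y,c)\in\Omega\times Z(\B)$ with $Y^*Y\leq c\leq1$ form a compact set. Choose one with $\o(c)$ minimal. Suppose that $Y_1=u^*Yu\neq Y$ for a unitary $u\in\B$. Then $Y_2=\frac12(Y+Y_1)$ satisfies
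\[
Y_2^*Y_2\leq c-\tfrac14(Y-Y_1)^*(Y-Y_1)\leq c-\lambda p
\]
for some $\lambda>0$ and some nonzero projection $p\in\B$. Let $z$ be the central support of $p$. Choose partial isometries $u_j\in\B$ with $u_ju_j^*\leq p$ and $\sum_ju_j^*u_j=z$, and put $z_m=\sum_{j\leq m}u_j^*u_j$. For $b=(u_1,\dots,u_m,1-z_m)$ we have
\[
\Lambda_b(Y_2)^*\Lambda_b(Y_2)\leq\Lambda_b(Y_2^*Y_2)\leq c-\lambda z_m .
\]
A limit point $Y_3\in\Omega$ then satisfies $Y_3^*Y_3\leq c-\lambda z$, against minimality. Thus $Y$ is central.

$(ii)$: Let $W:L^2(\B)\to L^2(\X)$ be the $\B$-linear isometry given by the expectation. The map $x\mapsto xW$ is injective, normal and $\B$-bimodular. By compactness it maps $\Omega$ onto the corresponding set for $Y_0W$. Now apply the argument of $(i)$ to the $\sigma$-weak closure of $\X W$.
\end{proof}

\subsection{Conditional expectations}

\begin{proposition}\label{exists}
If $L_{\a,\f}<\infty$, there is an expectation of $\A'$ onto $\B$.
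\end{proposition}
\begin{proof}
Consider the normal, completely positive, $\B$-bimodular maps $\A'\to\B$. Their supports commute with the unitaries of $\B$, so they lie in $\C$. The supremum $z$ of these supports is itself the support of such a map $\Theta$, namely a weighted countable sum. If $z=1$, then $\Theta(1)\in Z(\B)$ is nonsingular and $\Theta(1)^{-1}\Theta$ is an expectation.

Suppose $z\neq1$, and let $\eta$ be the normalisation of $(1-z)\xi\neq0$. Since $z$ commutes with $\A$ and $\B$, concavity of $H$ and \eqref{delta} give $\delta_\xi(b)\geq\o(1-z)\,\delta_\eta(b)$. So it suffices to show that $\delta_\eta$ is unbounded.

We use the recovery theorem of Faulkner and Hollands \cite[Theorem 2]{FH}. For a channel $\Phi$ with faithful normal input state $\chi$ and transpose $\Phi'$, put
\[
\hat\Phi=\int_{\mathbb R}\sigma_t^{\chi\Phi}\,\Phi'\,\sigma^\chi_{-t}\ \frac{\pi\,dt}{1+\cosh2\pi t}.
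\]
The theorem states that, for every normal state $\theta$ with $S(\theta|\chi)<\infty$,
\[
S(\theta|\chi)-S(\theta\Phi|\chi\Phi)\geq-2\log\Fid(\theta,\theta\Phi\hat\Phi).
\]
The fidelity of the states of two vectors $\zeta_1,\zeta_2$, in two normal representations, is the supremum of $|(\zeta_2,Y\zeta_1)|$ over contractive intertwiners $Y$.

Let $\chi$ be the state of $\eta$ on $\B'$. Let $e\in\B'$ and $p\in\A$ be the supports of $\chi$ and $\chi_\A$. Take $\Phi:p\A p\to e\B'e$, $\Phi(a)=eae$, and define $\Psi:\B'\to\A$ by $\Psi(x)=\hat\Phi(exe)$. For every column $b$, the state $\theta$ of $b\eta$ on $\B'\otimes\F$ extends $\chi$. The recovery map for $\Phi\otimes\id$ and $\chi\otimes\tr$ is $\hat\Phi\otimes\id$. Therefore
\begin{equation}\label{fid}
\Fid\big(\theta,\theta(\Psi\otimes\id)\big)\geq \exp(-\delta_\eta(b)/2),
\end{equation}
with $\Psi$ independent of $b$.

Write $\Psi=W^*\pi(\cdot)W$ on the Stinespring space $\K$, the completion of $\B'\odot\H$. As $\Psi$ takes values in $\A$, the algebra $\A'$ acts normally on the second leg. This representation $\pi'$ commutes with $\pi$ and satisfies $\pi'(y)W=Wy$. The space $\X$ of $\B'$-intertwiners $\H\to\K$ is a $\B$-bimodule through $\pi'$, and $\X^*\X\subset\B$. Put $g(Y)=(W\eta,Y\eta)$. The fidelity in \eqref{fid} equals
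\[
\sup_{Y\in\X,\ \|Y\|\leq1}\Big|\sum_i(Wb_i\eta,Yb_i\eta)\Big|=\|g\Lambda_b\| .
\]
If $Y$ is central, then $Y^*\pi'(\cdot)Y$ is a normal, completely positive, $\B$-bimodular map $\A'\to\B$. By the definition of $z$ we get $\pi'(1-z)Y=0$. Since $W\eta=\pi'(1-z)W\eta$, it follows that $g(Y)=0$. Lemma \ref{average} and \eqref{fid} now show that $\delta_\eta$ is unbounded.
\end{proof}

We call an expectation $\e':\A'\to\B$ \emph{adapted} if $\o\e'=\o$ on $\C$, and likewise for expectations $\B'\to\A$.

\begin{lemma}\label{adapted}
If there is an expectation $\e':\A'\to\B$, there is a unique adapted one $\e_0'$, and
\[
S(\o_{\A'}|\o\e')=S(\o_{\A'}|\o\e'_0)+S(\o_\C|(\o\e')_\C).
\]
\end{lemma}
\begin{proof}
The modular group of $\o\e'$ preserves $\B$, hence $\C$. By Takesaki's theorem there is an $\o\e'$-preserving expectation $G:\A'\to\C$. Let $x\mapsto x^\natural$ be the $\o$-preserving expectation $\B\to Z(\B)$. For $x\in\B$ and $c\in\C$ we have $\e'(c)\in Z(\B)$, so $\o\e'(xc)=\o\e'(x^\natural c)$. Thus $G(x)=x^\natural$, and the faithful state $\o G$ agrees with $\o$ on both $\B$ and $\C$.

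Both $\o G$ and $\o\e'$ are $G$-invariant, so their Connes cocycle lies in $\C$. Hence the modular group of $\o G$ preserves $\B$, and $\o G=\o\e_0'$ for an expectation $\e'_0$, which is adapted. The formula is (E2) for $G$.

An adapted expectation restricts to the unique $\o$-preserving expectation $\C\to Z(\B)$. An expectation is determined by its restriction to the relative commutant \cite[Th\'eor\`eme 5.3]{CD}, which gives uniqueness.
\end{proof}

The following estimate is uniform in the size of $\F$. It also allows us to handle infinite relative entropies. Its proof is in the Appendix.

\begin{proposition}\label{estimate}
Let $\e:\Q\to\P$ be an expectation and $\theta$ a normal state of $\Q\otimes\F$. Put $\chi=\theta_\Q$ and $\delta=H_\theta(\F|\P)-H_\theta(\F|\Q)$. For $0<s<1/2$,
\[
1-Q_s\big(\theta\,|\,\theta(\e\otimes\id)\big)\leq\delta\,\frac{\tan\pi s}{\pi}+9\,\|\chi-\chi\e\|^{1/2-s}.
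\]
\end{proposition}

\begin{theorem}\label{main}
Let $\a:\N\to\M$ be a channel and $\f$ a faithful normal state of $\M$. If there is no expectation $\A'\to\B$, then $L_{\a,\f}=\infty$. Otherwise every such expectation $\e'$ satisfies, in $[0,\infty]$,
\[
S(\o_{\A'}|\o\e')=L_{\a,\f}+S(\o_\C|(\o\e')_\C).
\]
In particular $L_{\a,\f}=\min_{\e'}S(\o_{\A'}|\o\e')$, and the adapted expectation attains the minimum.
\end{theorem}
\begin{proof}
By Proposition \ref{exists} and Lemma \ref{adapted}, we may assume that $\e'$ exists and is adapted. Given a column $b$, let $\theta$ be the state of $b\xi$ on $\A'\otimes\F$. Put $\tilde\theta=\theta(\e'\otimes\id)$ and $\chi=\theta_{\A'}=\o\Lambda_b$.

The states $\theta$ and $\tilde\theta$ are the compositions of $\o_{\A'}$ and $\o\e'$ with the map $b^*\cdot b:\A'\otimes\F\to\A'$. This map has the right inverse $x\mapsto bxb^*+\o(x)(1-bb^*)$. By (E1),
\begin{equation}\label{same}
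S(\theta|\tilde\theta)=S(\o_{\A'}|\o\e'),\qquad Q_s(\theta|\tilde\theta)=Q_s(\o_{\A'}|\o\e').
\end{equation}
Expand $S(\theta|\chi\e'\otimes\Tr)$ by (E2), once with $\e'\otimes\id$ and once with $\id\otimes\tr$. This gives
\[
S(\theta|\tilde\theta)-H_\theta(\F|\B)=S(\chi|\chi\e')-H_\theta(\F|\A').
\]
By \eqref{delta} and \eqref{same} we get $\delta_\xi(b)\leq S(\o_{\A'}|\o\e')$. So $L_{\a,\f}\leq S(\o_{\A'}|\o\e')$ by Lemma \ref{columns}.

Conversely, $\o_{\A'}-\o\e'$ vanishes on $\C$, and $\chi-\chi\e'=(\o_{\A'}-\o\e')\Lambda_b$. By Lemma \ref{average} we can make $\|\chi-\chi\e'\|$ arbitrarily small. Proposition \ref{estimate} and \eqref{same} then give
\[
1-Q_s(\o_{\A'}|\o\e')\leq L_{\a,\f}\,\frac{\tan\pi s}{\pi}.
\]
Dividing by $s$ and letting $s\downarrow0$ proves the reverse inequality.
\end{proof}

\section{Free energy of quantum channels}

Given expectations $\e:\B'\to\A$ and $\e':\A'\to\B$, the left and right modular operators of the channel are
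\[
\Delta=d(\o\e)/d\o_\B,\qquad \Delta'=d\o_\A/d(\o\e').
\]
By (E3), the corresponding entropies are
\[
S_{\a,\f}=-(\xi,\log\Delta\,\xi)=S(\o_{\B'}|\o\e),\qquad S'_{\a,\f}=(\xi,\log\Delta'\xi)=S(\o_{\A'}|\o\e').
\]
Put $\Sigma=S(\o_\C|(\o\e)_\C)$ and $\Sigma'=S(\o_\C|(\o\e')_\C)$. If an expectation does not exist, we set its entropy equal to $+\infty$ and its $\Sigma$ term equal to $0$.

Suppose that $\a$ is a finite index channel between factors and that the expectations are minimal. Then $S_{\a,\f}$ is the entropy of \cite{L}, and $\Delta'=d^2\Delta$ by \cite{Ko}. Longo's physical Hamiltonian is therefore
\[
-\beta^{-1}(\log\Delta+\log d)=-\tfrac1{2\beta}(\log\Delta+\log\Delta').
\]
Hence $\beta E_{\a,\f}=\frac12(S_{\a,\f}-S'_{\a,\f})$ and
\begin{equation}\label{Fdef}
F_{\a,\f}=-\tfrac1{2\beta}\,(S_{\a,\f}+S'_{\a,\f}).
\end{equation}
We take \eqref{Fdef} as the definition of the free energy of an arbitrary channel relative to the pair $(\e,\e')$.

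\begin{theorem}\label{balance}
Let $\a$ be a channel and $\f$ a faithful normal input state.
\begin{itemize}
\item[$(a)$] For every choice of expectations, $S_{\a,\f}=L'+\Sigma$ and $S'_{\a,\f}=L+\Sigma'$. Hence
\[
-2\beta F_{\a,\f}=L+L'+\Sigma+\Sigma' .
\]
\item[$(b)$] If both expectations exist and are adapted, then $\Delta$ and $\Delta'$ commute strongly, and $\Delta'^{\,it}=\Gamma^{it}\Delta^{it}$ for a nonsingular positive operator $\Gamma$ affiliated with the centraliser of $\o_\C$. Moreover
\[
-2\beta F_{\a,\f}=L+L'=(\xi,\log\Gamma\,\xi).
\]
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$ is Theorem \ref{main}, applied to $\a'$ and to $\a$.

$(b)$: The automorphism $\gamma_t=\Ad\Delta'^{\,it}$ acts as $\sigma_t^{\o_\A}$ on $\A$ and as $\sigma^{\o\e'}_{-t}$ on $\A'$. So it preserves $\A$, $\B$, $\C$ and the restrictions of $\o$ to them. Then $\gamma_t\e\gamma_{-t}$ is adapted, and equals $\e$ by uniqueness. Thus $\gamma_t$ preserves $\o\e$ and $\o_\B$, and so fixes $\Delta$.

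It follows that $\Delta'^{\,it}\Delta^{-it}$ is a unitary group $\Gamma^{it}$ commuting with $\Delta$. It lies in $\C$, because $\Delta^{it}$ and $\Delta'^{\,it}$ act alike on $\A$ and on $\B$. It lies in the centraliser, because $\Ad\Delta^{it}$ restricts to the modular group of $\o_\C$.

Finally, $\xi$ is in the domains of $\Delta^{1/2}$ and $\Delta'^{-1/2}$. So $-\log\Delta$ and $\log\Delta'$ have integrable negative parts for the joint spectral measure of $\xi$, and their integrals may be added.
\end{proof}

For a finite index channel between factors, the two minimal expectations restrict to the same tracial state of $\C$ \cite{H88}. Then $\Sigma=\Sigma'$, and $(a)$ gives \eqref{factorbalance}.

\subsection{A lower bound for arbitrary centers and index}
The operator $\Gamma$ takes the place of the index in the following Pimsner--Popa inequality.

\begin{lemma}\label{PP}
In the setting of Theorem \ref{balance}$(b)$, let $e$ be a spectral projection of $\Gamma$ with $\Gamma e$ bounded. Then
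\[
x\leq\e(\Gamma^{1/2}x\Gamma^{1/2}),\qquad x\in(e\B'e)_+ .
\]
In particular $\Gamma\geq1$.
\end{lemma}
\begin{proof}
Let $\rho$ be a faithful normal state of $\B'$. An $\o\e'$-bounded vector $\zeta\in\H$ gives a bounded $\A'$-linear map $R_\zeta:L^2(\A',\o\e')\to\H$. Its restriction $R^0_\zeta$ to $L^2(\B,\o)$ is the corresponding map for $\o_\B$, and $\rho(R^0_\zeta R^{0*}_\zeta)\leq\rho(R_\zeta R_\zeta^*)$. These are the quadratic forms defining the spatial derivatives \cite{C80}, and such vectors form a core for the second. Hence
\[
d\rho/d\o_\B\ \leq\ d\rho_\A/d(\o\e').
\]
Multiply $\Delta'^{\,it}=\Gamma^{it}\Delta^{it}$ by the cocycle $(D\rho_\A:D\o_\A)_t=(D\rho\e:D\o\e)_t$, which lies in $\A$ and so commutes with $\Gamma$. We find that the right side above is $d(\rho\e)_\Gamma/d\o_\B$, where $(\rho\e)_\Gamma$ is the weight $\rho\e(\Gamma^{1/2}\cdot\Gamma^{1/2})$.

Every positive element of $\B'$ is a sum of operators $R^0_\zeta R^{0*}_\zeta$ with $\o_\B$-bounded $\zeta$. So the inequality of spatial derivatives implies $\rho\leq(\rho\e)_\Gamma$. As $\rho$ is arbitrary, the first claim follows. If $e$ is the spectral projection for $(0,\lambda]$ with $\lambda<1$, it gives $e\leq\lambda$, so $e=0$.
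\end{proof}

Call a projection $e\in\C$ an \emph{invertible part} if $e\B'e=\A e$. This means that $e\H$ is a Morita equivalence between direct summands of $\N$ and $\M$. For type $I$ factors, a nonzero invertible part corresponds to a single Kraus operator. Let $w$ be the supremum of $\o(e)$ over the invertible parts.

\begin{corollary}\label{bound}
For every channel, every faithful normal input state and every choice of expectations,
\[
-F_{\a,\f}\ \geq\ \tfrac12kT(L+L')\ \geq\ \tfrac12(1-w)\,kT\log2 .
\]
For each $w\in[0,1]$ there is an example with equality throughout.
\end{corollary}
\begin{proof}
The first inequality follows from Theorem \ref{balance}$(a)$. For the second we may assume $L+L'<\infty$, so that the adapted expectations exist. Let $e$ be the spectral projection of $\Gamma$ for $[1,2)$. Then $L+L'\geq(1-\o(e))\log2$, and it remains to show that $e\B'e=\A e$.

Suppose not. Some nonzero hermitian normal functional on $e\B'e$ vanishes on $\A e$. Its Jordan decomposition gives normal states $\rho_1,\rho_2$ that agree on $\A e$ and have orthogonal supports $s_1,s_2$. Put $\Theta(x)=\e(\Gamma^{1/2}x\Gamma^{1/2})e\in\A e$. By Lemma \ref{PP},
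\[
2=\rho_1(s_1)+\rho_2(s_2)\leq\rho_1\big(\Theta(s_1+s_2)\big)\leq\rho_1\big(\e(\Gamma e)e\big)<2 .
\]
The last inequality holds because the spectral measure of $\Gamma e$ is carried by $[0,2)$. This is a contradiction.

For equality, take a subfactor $\N_0\subset\M_0$ of index $2$, and let $\a$ be the inclusion $\mathbb C\oplus\N_0\subset\mathbb C\oplus\M_0$. The expectations are unique, $\Gamma=1\oplus2$, and $w=\f(1\oplus0)$. The two summands taken separately give $w=1$ and $w=0$.
\end{proof}

\begin{corollary}\label{factors}
Let $\N$ and $\M$ be factors. Then $L+L'=\infty$ unless $\H$ is a direct sum of irreducible bimodules $f_i\H$ of finite dimensions $d_i$. If it is such a sum, the $f_i$ can be chosen in the centraliser of $\o_\C$ so that, with $p_i=\o(f_i)$,
\[
L+L'=2\sum_ip_i\log(d_i/p_i).
\]
\end{corollary}
\begin{proof}
Both expectations exist if $L+L'<\infty$. They also exist if $\H$ is such a direct sum, as weighted sums of expectations for the summands. Take them adapted, so that both restrict to the state $\o$ on $\C$.

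Let $e_m$ be the spectral projection of $\Gamma$ for $[1,m]$. By Lemma \ref{PP}, every nonzero projection $f\leq e_m$ in $\C$ has $1\leq m\,\o(f)$. So $e_m\C e_m$ is finite dimensional. Hence $1=\sum f_i$, with minimal projections $f_i$ of $\C$ that lie in the centraliser and satisfy $\Gamma f_i=\lambda_if_i$.

These projections reduce $\Delta$ and $\Delta'$. The restrictions are $p_i\Delta_i$ and $p_i^{-1}\Delta_i'$, where $\Delta_i,\Delta'_i$ are the modular operators for the reduced expectations on $f_i\H$ and the states $\f\a,\f$. Thus $\Delta_i'=\lambda_ip_i^2\Delta_i$. By Kosaki's definition of the index this says $d_i^2=\lambda_ip_i^2$. Theorem \ref{balance}$(b)$ now gives the formula.
\end{proof}

The decomposition of a subfactor with expectations on both sides is known, see \cite{FI}. The new point is that finite erased information forces it.

\subsection{The full bound for the entropy}
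In this subsection $\a$ has finite index and the expectations are minimal, as in \cite{L}. Put $S_\a=\sup_\f S_{\a,\f}$, the supremum being over faithful normal states.

We need a localisation lemma, modelled on Kishimoto's lemma for outer automorphisms \cite{Ki} and its version for sectors \cite{Iz}. Its proof is in the Appendix.

\begin{lemma}\label{local}
Let $\e_1:\P_1\to\P$ be a finite index expectation between factors not of type $I$, and $\rho$ a normal state of $\P$ with support $p$. Let $x_1,\dots,x_m\in\P_1$ satisfy $\rho\e_1(cx_i)=0$ for all $c\in\P'\cap\P_1$. For every $\kappa>0$ there is a nonzero projection $q\leq p$ in $\P$ with $\|qx_iq\|<\kappa$ for all $i$.
\end{lemma}

\begin{theorem}\label{full}
Let $\a:\N\to\M$ be a channel of finite index $d^2$, with $\N$ a factor.
\begin{itemize}
\item[$(a)$] If $\M$ is a factor, then $S_\a\leq2\log d$. If moreover $\M$ is not of type $I$, then
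\[
S_\a=\log d+\tfrac12\sup_\f\,(L+L'),
\]
and this equals $2\log d$ when $\H$ is irreducible.
\item[$(b)$] If $d>1$, then $\beta^{-1}S_\a\geq kT\log2$. The constant is optimal.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\P=\B'$ and $p=vv^*\in\P$. Then $\o_\P=\f(v^*\cdot v)$ and $p\P p=v\M v^*$. As $\f$ varies, the states $\o_\P$ are dense among the normal states of $\P$ supported under $p$. By lower semicontinuity,
\begin{equation}\label{corner}
S_\a=\sup\{S(\rho|\rho\e):\ \rho\text{ a normal state of }\P,\ \rho(p)=1\}.
\end{equation}
We also use that, by monotonicity, $S(\rho|\chi)\geq-\log\chi(q)$ for any projection $q$ with $\rho(q)=1$.

$(a)$: Since $S_{\a,\f}+S'_{\a,\f}=2\log d$, we have $S_\a\leq2\log d$. By \eqref{factorbalance},
\[
S_{\a,\f}=\log d+\tfrac12(L'-L)\ \leq\ \log d+\tfrac12(L+L')=2\log d-\Sigma .
\]
Now let $\M$ not be of type $I$, and fix $\f$. We must show that $S_\a\geq2\log d-\Sigma$. Let $\tau=\e|_\C$, a tracial state. Write $\o_\C=\tau(h\,\cdot)$ with $h\in\C$ positive and invertible. Then $\Sigma=\o(\log h)$.

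Let $\P_1$ be the basic construction for $\A\subset\P$ on $L^2(\P,\o\e)$, with Jones projection $e$ and dual expectation $\e_1$. Then $\P'\cap\P_1=j(\C)$, where $j(c)=Jc^*J$. By \cite{Ko} and the minimality of $\e$ \cite{H88},
\[
\e_1(e)=d^{-2},\qquad \e_1(j(c))=\tau(c),\qquad j(c)e=ce .
\]
The last identity holds because $\C$ commutes with $\A$ and lies in the centraliser of $\o\e$. Put
\[
x_1=h^{-1/2}eh^{-1/2}-d^{-2},\qquad x_2=\log h-\Sigma .
\]
For $c\in\C$ we have
\[
\o\e_1(j(c)x_1)=d^{-2}\big(\o(h^{-1/2}ch^{-1/2})-\tau(c)\big)=0,\qquad \o\e_1(j(c)x_2)=\tau(c)\,\o(x_2)=0 .
\]
Given $\kappa>0$, Lemma \ref{local} provides a nonzero projection $q\leq p$ with $\|qx_iq\|<\kappa$.

Let $\rho$ be a normal state with $\rho(q)=1$, and put $\chi=\rho\e(h^{-1/2}\cdot h^{-1/2})$. Then
\[
\chi(q)\leq\|\e(h^{-1/2}qh^{-1/2})\|=\|qh^{-1/2}e\|^2=\|qh^{-1/2}eh^{-1/2}q\|\leq d^{-2}+\kappa .
\]
Since $h$ commutes with the state $\rho\e$, we have $S(\rho|\chi)=S(\rho|\rho\e)+\rho(\log h)$. Therefore
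\[
S(\rho|\rho\e)\geq-\log(d^{-2}+\kappa)-\Sigma-\kappa .
\]
Letting $\kappa\downarrow0$ and using \eqref{corner} proves the formula. If $\H$ is irreducible, then $\Sigma=0$.

$(b)$: There are three cases.

Suppose $\M$ is not a factor. Since $\e$ is scalar on $Z(\B)\subset\C$, some nonzero central projection $z$ of $\B$ has $\e(z)\leq1/2$. Also $zp\neq0$, as $\o(z)>0$. Any normal state supported under $zp$ has $S(\rho|\rho\e)\geq\log2$.

Suppose $\M$ is a type $I$ factor. Then so is $\A$, and $\P=\A\otimes{\rm Mat}_d(\mathbb C)$ with $\e=\id\otimes\tr$ and $d\geq2$. A minimal projection $q\leq p$ has $\|\e(q)\|\leq1/d$, so $S_\a\geq\log d$.

Otherwise $(a)$ applies. If $d\geq2$, then $S_\a\geq\log d\geq\log2$. If $d<2$, then $\H$ is irreducible by additivity of the dimension. So $S_\a=\log d^2$, and $d^2\geq2$ by the quantisation of the index \cite{Ko}.

The inclusion of a subfactor of index $2$ has $S_\a=\log2$.
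\end{proof}

Part $(b)$ includes the erasure of a classical bit, $\mathbb C\to\mathbb C^2$, where $S_\a=\log2$.

\subsection{Output algebras with a center}\label{example}
Let $\N=\M\oplus\mathbb C$ with $\M={\rm Mat}_2(\mathbb C)$, and consider
\[
\a(x\oplus\lambda)=(1-t)x+t\lambda1,\qquad 0<t<1 .
\]
This channel erases a qubit with probability $t$ and records whether it did so. Its bimodule is $L^2(\M)\oplus L^2(\M)$, where $x\oplus\lambda$ acts as $x$ on the first summand and as $\lambda$ on the second. The cyclic vector is $\xi=\sqrt{1-t}\,\xi_\f\oplus\sqrt t\,\xi_\f$.

The two summands have dimensions $1$ and $2$. In \cite[Theorem 3.2]{L} the free energy is $-\beta^{-1}(\xi,\log D\,\xi)$, and here $D=1\oplus2$. It therefore equals $-t\,kT\log2$ for every $\f$. For $t<1/2$ this contradicts \cite[Corollary 3.4]{L} as stated. The proof there treats a non-factor $\N$ by passing to the transpose channel, but the transpose varies with the input state.

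The same example shows that $\N$ must be a factor in Theorem \ref{full}$(b)$. The minimal expectation on $\B'={\rm Mat}_2(\M)$ is $(x_{ij})\mapsto x_{11}\oplus\tr(x_{22})$. With $S(\f)$ the von Neumann entropy, this gives
\[
S_{\a,\f}=-t\log t-(1-t)\log(1-t)+t\,(\log2-S(\f)),
\]
which tends to $0$ with $t$, uniformly in $\f$.

\section{Appendix. Proofs of Proposition \ref{estimate} and Lemma \ref{local}}

\begin{proof}[Proof of Proposition \ref{estimate}]
We may assume that $\theta$ is faithful. Indeed, along a segment from $\theta$ to a faithful normal state, the left side of the inequality is lower semicontinuous and the right side is continuous.

Put $\mu=\chi\otimes\Tr$. A tilde denotes composition with $\e\otimes\id$, and a subscript $0$ denotes restriction to $\P\otimes\F$. In this proof $\Delta=\Delta_{\mu,\theta}$ and $\Delta_0=\Delta_{\mu_0,\theta_0}$, while $\zeta,\zeta_0$ are the standard vectors of $\theta,\theta_0$. Let $W$ be the isometry $x\zeta_0\mapsto x\zeta$, $x\in\P\otimes\F$.

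Since $\theta\leq n\mu$, the vectors $\zeta$ and $\zeta_0$ lie in the domains of $\Delta^{\pm1/2}$ and $\Delta_0^{\pm1/2}$ respectively. So
\[
f(z)=(\Delta^{\bar z}\zeta,\,W\Delta_0^{-z}\zeta_0)
\]
is bounded and continuous for $|{\rm Re}\,z|\leq1/2$, and analytic in the interior. This function is familiar from the theory of recovery maps \cite{FH}; see also \cite{Y} for its Poisson representation. We have
\[
f(0)=1,\qquad f'(0)=-S(\theta|\mu)+S(\theta_0|\mu_0)=-\delta .
\]

For $x\in\P\otimes\F$ we have $\|\Delta^{1/2}Wx\zeta_0\|^2=\mu(xx^*)=\|\Delta_0^{1/2}x\zeta_0\|^2$. The equality of norms extends from this core to the domain of $\Delta_0^{1/2}$. Hence $|f|\leq1$ on the lines ${\rm Re}\,z=0$ and ${\rm Re}\,z=1/2$, and so on the strip between them.

The map $y=\tan(\pi z)/\pi$ sends this strip conformally onto the right half plane. There $u=1-{\rm Re}\,f$ is a nonnegative harmonic function of $y$. By the Herglotz representation, for $y>0$,
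\[
\frac{u(y)}{y}=a+\int\frac{d\nu(t)}{y^2+t^2},\qquad a\geq0,\ \nu\geq0 .
\]
This is nonincreasing in $y$, and its limit at $0$ is $\delta$. Thus
\begin{equation}\label{harnack}
1-{\rm Re}\,f(s)\leq\delta\,\frac{\tan\pi s}{\pi}.
\end{equation}

We compare $f$ with $g(z)=(\zeta,\Delta^z_{\tilde\theta,\theta}\zeta)$. This function is bounded by $1$ on the same strip, and $g(s)=Q_s(\theta|\tilde\theta)$. Since $(D\mu_0:D\theta_0)_t=(D\tilde\mu:D\tilde\theta)_t$, we have $W\Delta_0^{-it}\zeta_0=\Delta_{\tilde\mu,\theta}^{-it}\Delta_{\tilde\theta,\theta}^{it}\zeta$. Hence
\[
f(it)=(u_t\zeta,\Delta^{it}_{\tilde\theta,\theta}\zeta),\qquad u_t=(D\tilde\mu:D\mu)_t=(D\chi\e:D\chi)_t\otimes1 .
\]
Put $\kappa=\|\chi-\chi\e\|$. For $\lambda>0$ one has $|\lambda^{it}-1|\leq4(1+|t|)\,|\lambda^{1/2}-1|$, as is seen by treating $\lambda\geq1/4$ and $\lambda<1/4$ separately. Together with the Powers--St{\o}rmer inequality this gives
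\[
|f(it)-g(it)|\leq\|(\Delta^{it}_{\chi\e,\chi}-1)\xi_\chi\|\leq4(1+|t|)\,\|\xi_{\chi\e}-\xi_\chi\|\leq4(1+|t|)\,\kappa^{1/2}.
\]
So $(f(z)-g(z))/(1+z)$ is bounded by $6\kappa^{1/2}$ on ${\rm Re}\,z=0$, and by $2$ on ${\rm Re}\,z=1/2$. The three lines theorem gives $|f(s)-g(s)|\leq9\kappa^{1/2-s}$. Combining this with \eqref{harnack} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
The algebra $\C_1=\P'\cap\P_1$ is finite dimensional. Let $\{c_a\}$ be an orthonormal basis of it for the scalar product $\e_1(c^*c')$. Write
\[
x_i=\sum_ac_am_{ai}+y_i,\qquad m_{ai}=\e_1(c_a^*x_i)\in\P .
\]
Then $\rho(m_{ai})=0$ and $\e_1(\C_1y_i)=0$.

The $C^*$-algebra $p\P p$ is prime and antiliminal. So its pure states are weak$^*$ dense among its states \cite[11.2.4]{D}. Choose a pure state $\rho'$ for which all $\rho'(pm_{ai}p)$ are small. By the excision theorem \cite{AAP}, there is a positive $a_0\in p\P p$ of norm one for which all $\|a_0(m_{ai}-\rho'(pm_{ai}p))a_0\|$ are small. Let $q_0\neq0$ be the spectral projection of $a_0$ for $[1/2,1]$. Then $\|q_0m_{ai}q_0\|\leq4\|a_0m_{ai}a_0\|$, and these norms can be made as small as we wish.

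Such bounds pass to subprojections, so we may treat the $y_i$ one at a time. It remains to prove that, if $\e_1(\C_1y)=0$ and $q_0\neq0$, then $\inf\|qyq\|=0$ over the nonzero projections $q\leq q_0$ of $\P$. By the Pimsner--Popa inequality we may use the equivalent norm $\|x\|_\e=\|\e_1(x^*x)\|^{1/2}$.

Suppose the infimum is positive, and scale $y$ so that it equals $1$. Choose $q$ such that $y_0=qyq$ has $\|y_0\|_\e^2\leq1+\lambda^2$, where $\lambda=1/9$. For every projection $f\leq q$ in $\P$ we have $\e_1((fyf)^*fyf)\geq f$. Otherwise a nonzero spectral projection $f_1\leq f$ of the left side would satisfy $\|f_1yf_1\|_\e\leq\|fyf_1\|_\e<1$. Subtracting from $f\e_1(y_0^*y_0)f$, we get $\|(q-f)y_0f\|_\e\leq\lambda$.

The same holds with $f$ and $q-f$ exchanged, so $\|[y_0,f]\|_\e\leq2\lambda$. Selfadjoint contractions of $q\P q$ lie in the closed convex hull of the symmetries $2f-q$. Therefore $\|uy_0u^*-y_0\|_\e\leq8\lambda$ for all unitaries $u\in q\P q$.

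A finite index inclusion has the relative Dixmier property \cite{Po}. That is, the norm closed convex hull of the $uy_0u^*$ meets $(q\P q)'\cap q\P_1q=q\C_1$, say in $qc$. Every element $x$ of this hull satisfies $\e_1(\C_1x)=0$. Hence $\e_1(c^*qc)=0$, and $qc=0$. It follows that $1\leq\|y_0\|_\e\leq8\lambda<1$, a contradiction.
\end{proof}

\section{Final comments}
Suppose $\a$ is the inclusion of a subfactor and $\f$ is invariant under an expectation onto it. Then $L'=0$, and Corollary \ref{factors} gives for $L$ the expression in local indices found in \cite{PP,H90}. The corollary shows that, for general states and channels, this expression measures the information erased by the channel and by its transpose together.

The energies in this paper are those of Longo's intrinsic Hamiltonian and of its extension \eqref{Fdef}. We make no claim about the heat delivered to a particular reservoir, which is the subject of \cite{RW,JP}.

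\section{Outlook}
Our proof of Theorem \ref{main} uses a quantum reference system. Lemma \ref{local} suggests that a classical one may suffice when $\M$ is a factor not of type $I$. This would identify $L$ with a conditional entropy of Connes--St{\o}rmer type in every input state. We have not proved it.

\end{document}
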